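# Sharp speed limits for soft robotic crawlers with weakly anisotropic friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Leonard, Bamieh and Arbelaiz designed gaits for a two-segmented soft crawler by resonant forcing and by optimal periodic control over a fixed horizon. We determine how far such gaits can be improved. As the friction anisotropy $\eta$ tends to zero with the body parameters fixed, we find the top speed over all periodic forces under a quadratic budget on effort and strain, including the leading constant. For dry friction and a mean-square force budget $E$, it is $(1+o(1))(3\eta/4)^{1/4}\sqrt E$. For sigmoidal friction of fixed width, it has order $\eta^{1/2}/\log(1/\eta)$. The resonant gait has speed $O(\eta)$, and every fixed horizon loses an unbounded factor. The limits are approached by slow strokes separated by nearly impulsive reversals, with rests when needed. In the opposite regime of strong anisotropy, we determine the asymptotic top speed within a factor $\sqrt2$. All results concern the exact nonlinear dynamics.

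## I. Introduction

Limbless animals and soft robots use friction to turn periodic changes of shape into net motion. The simplest such body has two identical segments, and it relies on a difference between forward and backward friction [2]. A basic design question is how much speed a given difference can buy.

Shen, Leonard, Bamieh and Arbelaiz [1] studied this crawler with a viscoelastic body. Within the describing function approximation, they showed that the best sinusoidal force is resonant. They then posed an Optimal Periodic Control (OPC) problem that trades speed against effort and strain, and treated it by numerical hill climbing over a fixed horizon. Neither method bounds what other gaits can achieve.

This letter makes two main contributions. First, we find the *asymptotically least cost of a given speed*, over all waveforms and periods, as the anisotropy $\eta$ tends to zero. One formula covers both friction laws of [1]. Second, we prove that *sinusoids and fixed horizons lose an unbounded factor* in this limit. At a fixed cost budget, the top speeds are as follows, with sharp constants in the last row.

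| Class of gaits | Dry friction | Sigmoid of fixed width |
|---|---|---|
| Resonant sinusoid, period $2\pi$ | $O(\eta)$ | $O(\eta)$ |
| Any sinusoid, or any gait of bounded period | $O(\eta^{1/2})$ | $O(\eta)$ |
| All gaits | $\asymp\eta^{1/4}$ | $\asymp\eta^{1/2}/\log(1/\eta)$ |

The resonance analysis of [1] is stated for strong anisotropy. We show that sinusoids lose an unbounded factor there too.

Two-mass crawlers have been optimized under other constraints. Chernous'ko [3] treated piecewise constant and unbounded forces. Hyun and Verriest [4] treated asymmetric dry friction with bounded force and excursion, a fixed period and a prescribed sequence of sliding modes. The closest precursor of our gait is due to Gidoni, Margheri and Rebelo [5, Example 3.1]. They observed that a triangular shape wave can sustain a nonzero speed even under isotropic friction. That motion needs impulses, so its quadratic cost is infinite. Alternating activity with coasting is a classical idea [6], [7], and our lower bound uses the standard method of auxiliary functions for time averages [8]. To our knowledge, the speed laws obtained here are new.

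Section II presents the model, §III proves the main result, and §IV gives its consequences for the OPC problem. Section V concludes, and two technical estimates are proved in the Appendix.

## II. Model of the Crawler

### A. Dynamics and friction

The dimensionless dynamics of [1] are

$$
\begin{aligned}
x_1''&=\pi_\sigma\sigma(x_1')+\tfrac12(x_2-x_1)+\zeta(x_2'-x_1')+\pi_f f,\\
x_2''&=\pi_\sigma\sigma(x_2')+\tfrac12(x_1-x_2)+\zeta(x_1'-x_2')-\pi_f f,
\end{aligned}
$$

with $\zeta,\pi_\sigma,\pi_f>0$. The natural frequency is $1$. The friction law $\sigma$ decreases from $1$ to $-\Delta$, where $0<\Delta<1$. Set

$$
\eta=\frac{1-\Delta}{1+\Delta},\qquad \mu=\frac{\pi_\sigma(1+\Delta)}2 .
$$

The sigmoidal law of [1], with width $\varepsilon>0$, can be written

$$
\pi_\sigma\sigma(x)=\mu\big(\eta-S(x+x_0)\big),\qquad S(x)=\tanh\frac{x}{2\varepsilon},\qquad x_0=\varepsilon\log\frac1\Delta .
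$$

For $\varepsilon=0$ we take $S=\operatorname{sgn}$, with any value in $[-1,1]$ allowed at zero. This is dry friction with sticking. Throughout, $0\le\varepsilon\le1$.

### B. Gaits, speed and cost

Let $y=(x_1-x_2)/2$, $u=y'$, $v=(x_1'+x_2')/2+x_0$ and $g=\pi_f f$. Then

$$
v'=\mu(\eta-q),\qquad g=u'+2\zeta u+y+\mu\chi, \tag{1}
$$

where

$$
q=\tfrac12\big(S(v+u)+S(v-u)\big),\qquad \chi=\tfrac12\big(S(v+u)-S(v-u)\big).
$$

A *gait* is an absolutely continuous solution $(y,u,v)$ of any period $T$, with $g$ square integrable. We write $\langle\cdot\rangle$ for the mean over a period and $\|\cdot\|$ for the root mean square. The *speed* and *cost* of a gait are

$$
V=\langle v\rangle-x_0,\qquad E=\langle g^2+\rho y^2\rangle,\qquad \rho\ge0 .
$$

The OPC objective of [1], with effort weight $\alpha$ and strain weight $\beta$, is exactly

$$
\mathcal J_T=2V-aE,\qquad a=\alpha/\pi_f^2,\qquad \rho=4\beta\pi_f^2/\alpha .
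$$

We keep $\zeta,\pi_\sigma,\rho$ fixed. Unless stated otherwise, constants $C$ and terms $o(1)$ depend only on these and on fixed tolerances. They are uniform in the gait, its period and $\varepsilon$. Pointwise statements hold almost everywhere. We write $[z]_A=\max\{-A,\min\{z,A\}\}$.

### C. Momentum balance

**Lemma II.1.** *Every gait satisfies $v\ge0$, $q\ge0$ and $|\chi|\le1-q$. For every continuous $W\ge0$,*

$$
\langle W(v)q\rangle=\eta\langle W(v)\rangle,\qquad \langle W(v)|v'|\rangle\le2\mu\eta\langle W(v)\rangle. \tag{2}
$$

*Moreover,*

$$
\|y\|+\|u\|+\|u'\|\le C(1+\|g\|), \tag{3}
$$

*and the same holds in the supremum norm.*

*Proof.* The law $S$ is odd and monotone. Thus $q\le0$ and $v'>0$ wherever $v<0$, and periodicity forces $v\ge0$. Likewise $q\ge0$ where $v>0$, while $v'=0$ and $q=\eta$ on $\{v=0\}$. The bound on $\chi$ follows from $q\pm\chi\le1$.

For (2), use $\langle W(v)v'\rangle=0$ and $|v'|\le\mu(\eta+q)$. Finally, $y$ and $u$ are convolutions of $g-\mu\chi$ with fixed integrable kernels. Young's inequality and (1) give (3). ∎

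We also use $\phi(v,u)=\int_0^u q(v,\xi)\,d\xi$. It equals $\frac12(\Sigma(v+u)-\Sigma(v-u))$, where $\Sigma$ is a primitive of $S$. Hence $\phi$ is odd in $u$ and increases from $-v$ to $v$. Along a gait,

$$
\phi'=qu'+\chi v'. \tag{4}
$$

For dry friction $\phi=[u]_v$. Equation (4) remains valid during sticking, because $(v\pm u)'=0$ on $\{v\pm u=0\}$.

## III. Slow Strokes with Fast Reversals Are Asymptotically Optimal

### A. The least cost of a given speed

Define the scales

$$
\delta=\eta^{1/4},\qquad \Lambda=\log\frac1\eta,\qquad \ell=\varepsilon\Lambda,\qquad v_0=\frac{\delta^2}{\delta+\ell},
$$

and the coefficients

$$
K=2\sqrt{\frac{1+\rho}{3\eta}},\qquad m=\mu\sqrt{\frac{\rho}{1+\rho}},\qquad \kappa=\Big(\frac3{1+\rho}\Big)^{1/4},\qquad c=\frac{\mu}{1+\rho}.
$$

For $V>0$, let

$$
\mathcal E(V)=K\ell V+\min_{0<d\le1}\Big(dm^2+\frac{KV^2}{d}\Big)
=K\ell V+\begin{cases}2m\sqrt K\,V,&KV^2\le m^2,\\ m^2+KV^2,&KV^2\ge m^2.\end{cases} \tag{5}
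$$

**Theorem III.1 (Least cost).** *Fix $\zeta,\pi_\sigma>0$, $\rho\ge0$ and $\gamma\in(0,1)$. There is $\eta_0>0$ such that the following hold for all $\eta<\eta_0$, $\varepsilon\in[0,1]$ and $V\ge\gamma v_0$.*

*(a) Every gait of speed at least $V$ has cost at least $(1-\gamma)\mathcal E(V)$.*

*(b) Some gait of speed at least $V$ has cost at most $(1+\gamma)\mathcal E(V)$. Its force can be taken smooth if $\varepsilon>0$.*

Since $\frac34\delta^2\le v_0(v_0+\ell)\le\delta^2$, formula (5) gives

$$
\tfrac12\gamma^2\le\mathcal E(\gamma v_0)\le\gamma(m^2+K\delta^2),\qquad
\lambda\mathcal E(V)\le\mathcal E(\lambda V)\le\lambda^2\mathcal E(V)\quad(\lambda\ge1). \tag{6}
$$

The quantity $m^2+K\delta^2$ is bounded. The restriction $V\ge\gamma v_0$ therefore covers every fixed positive budget once $\gamma$ is small.

The exponent $1/4$ has a simple explanation for dry friction. By (2), the crawler can have $|u|<v$ for at most a fraction $\eta$ of the time. A stroke of duration $L$ at $|u|=V$ must therefore be reversed in time $\eta L$. Apart from friction, the strokes cost $(1+\rho)V^2L^2/12$ and the reversals cost $4V^2/(\eta L^2)$. The sum has minimum $KV^2$, at the period

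$$
2L=T_*:=4\Big(\frac{3}{(1+\rho)\eta}\Big)^{1/4}=\frac{4\kappa}{\delta}.
$$

The proof of (a) establishes this balance without assuming any structure of the gait.

### B. Proof of the lower bound

*Local scales.* We discard very low speeds by setting

$$
v_1=v_0/\Lambda,\qquad \psi(v)=\min\{1,(v/v_1-1)_+\}^2 .
$$

Then $|\psi_v|\le4\sqrt\psi/v$. For $v\ge v_1$, define

$$
Q=S(v),\qquad j=\sqrt{\eta/Q},\qquad U=v+\varepsilon\log\frac{Q}{\eta\Lambda},\qquad A=\frac{\kappa\sqrt{Uv}}{(\eta Q)^{1/4}}.
$$

Here $U$ and $A$ play the roles of stroke speed and stroke amplitude. For dry friction, $Q=1$, $U=v$ and $A=\kappa v/\delta$. In general,

$$
\frac{A^2}{Uv}=\frac{\kappa^2j}{\eta}=\frac{\kappa^2}{Qj}. \tag{7}
$$

Let $\theta=\phi/v\in[-1,1]$, a regularized sign of $u$. By (4),

$$
\theta'=\big(qu'+(\chi-\theta)v'\big)/v. \tag{8}
$$

Departures from full sliding are measured by

$$
r=\mathbf 1_{\{|u|<U\}}+q/Q+(1-|\theta|)(1+|u|/U)+|\chi-\theta|.
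$$

The following estimates are proved in Appendix A.

**Lemma III.2.** *For small $\eta$ and $v\ge v_1$:*

1. *$j\le C\Lambda\delta$, $\ \delta/C\le U/A\le C\Lambda\delta^{1/2}\le1$, and $A\ge1/(C\Lambda)$;*
2. *$|U_v|\le U/v$ and $|A_v|\le A/v$;*
3. *$\frac23(1+\rho)A^2\ge(1-o(1))Kv(v+\ell)$;*
4. *$q\le Q$, $\ q|u|\le U(q+4\eta\Lambda)$, $\ r\le C$, and $r\le C(1+q/\eta)/\Lambda$.*

Fix a gait of cost $E$, and put $N^2=1+E+\langle\psi A^2\rangle$. The norms in (3) are at most $CN$. By (2) and Lemma III.2,

$$
\langle\psi(1+A^2)r\rangle=o(N^2). \tag{9}
$$

Set $z=y+c\theta$ and $P=[z]_A$. We split $g^2$ with weights $q/Q$ and $1-q/Q$, and bound the two parts separately.

*Cost of the reversals.* Let $M=\delta^{-2/3}$. Let $h$ be the odd continuous function that satisfies $h'(\xi)=(1-\xi^2)_+$ on $[0,M]$, falls linearly from $2/3$ to $0$ on $[M,2M]$, and vanishes beyond. Then

$$
|h|\le\tfrac23,\qquad |\xi h'|\le\tfrac43,\qquad |h'(\xi)-(1-\xi^2)_+|\le|\xi|/M^2 .
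$$

Our auxiliary function is

$$
\Phi(y,\theta,v)=\frac{\psi A^3}{2U}\Big[(1+\theta)\,h\Big(\frac{y+c}A\Big)-(1-\theta)\,h\Big(\frac{y-c}A\Big)\Big].
$$

Periodicity gives

$$
\langle\Phi_yu\rangle=-\langle\Phi_\theta\theta'+\Phi_vv'\rangle. \tag{10}
$$

On the left, replace $h'$ by $(1-\xi^2)_+$. This changes $\Phi_yu$ by at most

$$
\frac{A}{UM^2}|u|(|y|+c)\le C\delta^{1/3}|u|(|y|+c),
$$

whose mean is $o(N^2)$. For $u\ge0$, the resulting expression is at least

$$
\psi\frac uU\Big[\big(A^2-(y+c)^2\big)_+-(1-\theta)A^2\Big]\ge\psi\big[A^2-P^2-Cr(1+A^2)\big].
$$

Here we used that $s\mapsto(A^2-s^2)_+$ is $2A$-Lipschitz. The case $u<0$ is symmetric. By (9), the left side of (10) is at least $\langle\psi(A^2-P^2)\rangle-o(N^2)$.

On the right,

$$
|\Phi_v|\le C\sqrt\psi\,\frac{A^3}{Uv},\qquad |\Phi_\theta|\le\frac{2\psi A^3}{3U}\mathbf 1_{\{|y|\le2MA+c\}}.
$$

Insert (8). By (2) and (7), the terms containing $v'$ contribute at most $C\langle\sqrt\psi Aj\rangle=o(N^2)$.

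In the term containing $u'$, equation (1) gives $|u'|\le|g|+2\zeta|u|+2MA+C$ wherever $\Phi_\theta\ne0$. The last three summands contribute at most

$$
C\Big\langle\psi\frac{Aj}{\eta}\big[U(q+4\eta\Lambda)+q(MA+1)\big]\Big\rangle\le C(\Lambda+M)\Lambda\delta N^2=o(N^2).
$$

Put $G=A/(\kappa^2j)$. Multiplying (10) by $1+\rho=3/\kappa^4$ yields

$$
(1+\rho)\langle\psi(A^2-P^2)\rangle\le2\langle\psi(q/Q)G|g|\rangle+o(N^2).
$$

By (2), $\langle\psi(q/Q)G^2\rangle=\frac13(1+\rho)\langle\psi A^2\rangle$. Completing the square gives

$$
\langle\psi(q/Q)g^2\rangle\ge(1+\rho)\big\langle\psi(\tfrac23A^2-P^2)\big\rangle+D-o(N^2), \tag{11}
$$

where $D=\langle\psi(q/Q)(|g|-G)^2\rangle\ge0$.

*Cost of the strokes.* Let $g_*=P+\rho c\theta$, $y_*=P-c\theta$ and $w=u+2\zeta y$. Then

$$
g-g_*=w'+(z-P)+\mu(\chi-\theta),\qquad y-y_*=z-P,
$$

$$
g_*+\rho y_*=(1+\rho)P,\qquad g_*^2+\rho y_*^2=(1+\rho)P^2+m^2\theta^2 .
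$$

Bound $g^2$ and $y^2$ below by their tangent lines at $g_*$ and $y_*$. Since $P(z-P)\ge0$,

$$
(1-q/Q)g^2+\rho y^2\ge(1+\rho)P^2+m^2\theta^2+2g_*w'-2r|g_*|(|g|+\mu).
$$

Multiply by $\psi$ and average. The last term contributes $o(N^2)$, by Cauchy–Schwarz and (9). Also $\theta^2\ge1-2r$. Appendix B shows that inertia and damping drop out:

$$
\langle\psi g_*w'\rangle=o(N^2). \tag{12}
$$

Consequently,

$$
\big\langle\psi\big((1-q/Q)g^2+\rho y^2\big)\big\rangle\ge\big\langle\psi\big((1+\rho)P^2+m^2\big)\big\rangle-o(N^2). \tag{13}
$$

*Total cost.* Adding (11) and (13) cancels $P$:

$$
E\ge\big\langle\psi\big(m^2+\tfrac23(1+\rho)A^2\big)\big\rangle+D-o(N^2).
$$

In particular, $N^2\le C(1+E)$. Apply Lemma III.2(3), the inequality $\langle\psi v^2\rangle\ge\langle\psi v\rangle^2/\langle\psi\rangle$, and (5) with $d=\langle\psi\rangle$. They show that the first term on the right is at least $(1-o(1))\mathcal E(\langle\psi v\rangle)$.

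If the speed is at least $V\ge\gamma v_0$, then $\langle\psi v\rangle\ge V-2v_1=(1-o(1))V$. By (6),

$$
(1+o(1))E\ge(1-o(1))\mathcal E(V)+D. \tag{14}
$$

This proves part (a). ∎

### C. Construction of a matching gait

*Parameters.* Fix a small $\tau>0$, and let $d_0$ attain the minimum in (5). Choose the cruising speed and active fraction

$$
\hat v=\max\{V/d_0,\ \varepsilon\sqrt\Lambda\},\qquad d=V/\hat v\le d_0 .
$$

Then

$$
d\big(m^2+K\hat v(\hat v+\ell)\big)\le(1+\Lambda^{-1/2})\mathcal E(V). \tag{15}
$$

In this subsection $U,A,L,G$ denote the constants

$$
U=\hat v+\varepsilon\log\frac\Lambda\eta,\qquad A=\frac{\kappa\sqrt{U\hat v}}\delta,\qquad L=\frac{2A}U,\qquad G=\frac{2(1+\tau)\hat v}{\eta L}.
$$

Since $\hat v\le U\le3\sqrt\Lambda\,\hat v$, we have $L\to\infty$ and $L\le2\kappa/\delta$. Thus $U=o(A)$. Also $A\ge1/C$, because $\hat v\ge\gamma v_0$.

*One stroke.* Prescribe $u$ on $[0,L]$ as follows.

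1. Raise $u$ from $0$ to $\hat v+\varepsilon\Lambda^{1/4}=(1+o(1))\hat v$ at slope $G$, and then to $U$ at slope $G/\Lambda$.
2. Hold $u=U$. On $[L-2,L-1]$, add a nonnegative smooth bump of fixed shape and integral $2c$.
3. Return to $u=0$ at time $L$ by the mirror image of the first ramp.

Extend by $u(t+L)=-u(t)$, and take the primitive $y$ with $y(t+L)=-y(t)$.

The first stage of a ramp lasts $(1+o(1))\eta L/(2+2\tau)$. The second lasts $O(\Lambda^{3/2}\eta L)=o(1)$. Over one ramp, $\int u'^2=(1+o(1))G\hat v$.

Put $g_0=u'+2\zeta u+y+\mu\operatorname{sgn}u$, with $\operatorname{sgn}0=0$. Between the first ramp and the bump,

$$
y+c=A(2t/L-1)+o(A),\qquad g_0=y+\mu+o(A).
$$

Since $(y+\mu)^2+\rho y^2=m^2+(1+\rho)(y+c)^2$, this part contributes $m^2+\frac13(1+\rho)A^2+o(A^2)$ to $\langle g_0^2+\rho y^2\rangle$. The bump and the rest of the plateau contribute $O(A^2/L)$. The two ramps contribute

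$$
(2+o(1))G\hat v/L=\tfrac13(1+\tau+o(1))(1+\rho)A^2 .
$$

Altogether,

$$
\langle g_0^2+\rho y^2\rangle\le m^2+(1+\tau+o(1))K\hat v(\hat v+\ell). \tag{16}
$$

*The full gait.* If $d=1$, use this $2L$-periodic shape. If $d<1$, alternate $2n$ strokes with a rest at $y=0$. Join them by smooth transitions independent of $n$, and let the strokes fill a fraction $d$ of the period. We take $n$ large after fixing all other parameters.

For a prescribed periodic Lipschitz shape and monotone friction that opposes motion at large speeds, the center-of-mass equation has a periodic solution [5, Theorem 3.2]. Take such a solution $v$, and define $g$ by (1). When $u=0$, assign the same friction force to both segments, so that $\chi=0$.

*Speed.* If $|u|\ge\hat v>v$, then

$$
q\le\tfrac12\big(1-S(|u|-v)\big)\le e^{-(|u|-\hat v)/\varepsilon},
$$

with $q=0$ for dry friction. So whenever $v<\hat v$ during the strokes, $q\le\hat q(t)$. Here $\hat q$ equals $1$ on the first ramp stages, $e^{-\Lambda^{1/4}}$ on the second stages, and $\eta/\Lambda$ elsewhere. Its mean over a stroke is $\eta((1+\tau)^{-1}+o(1))<\eta$.

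It follows that $v$ reaches $\hat v$ after a number of strokes bounded independently of $n$. For the remaining strokes it stays above $\hat v-\mu\eta L$. Both $\eta L=O(\delta^3)$ and $x_0=O(\eta)$ are $o(V)$. For large $n$, the speed is therefore at least $(1-o(1))V$.

*Cost.* During the strokes and off the ramps,

$$
|\chi-\operatorname{sgn}u|\le q+1-S(U)\le q+2\eta/\Lambda .
$$

This difference vanishes during the rest. The ramps and transitions occupy a vanishing fraction of the time, and $\langle q^2\rangle\le\eta$. Hence $\|g-g_0\|=o(1)$. By (15) and (16), the cost is at most $(1+\tau+o(1))\mathcal E(V)$.

Apply the construction to $(1+\tau)V$, with $(1+\tau)^3<1+\gamma$. By (6), it satisfies (b) with strict inequalities.

If $\varepsilon>0$, then $q$ is strictly increasing in $v$, so the periodic solution $v$ is unique. By compactness it depends continuously on $u$ in the uniform norm. Mollifying $y$ thus changes speed and cost arbitrarily little, and makes $g$ smooth. ∎

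Two features of this gait deserve mention.

- *The spring carries the friction load.* The bump preloads the spring for the next stroke at negligible mean cost. Without a strain penalty, friction and damping both disappear from the leading-order cost.
- *Smoothing the friction has a price.* Full sliding requires $|u|$ to exceed $v$ by about $\ell$. This produces the term $K\ell V$, which dominates at a fixed width and budget.

## IV. Optimal Periodic Control: Value and Horizon

### A. The global optimum

Let $V_*(E)$ be the supremum of the speeds of gaits with cost at most $E$.

**Corollary IV.1.** *Fix $E>0$. As $\eta\to0$, $V_*(E)=(1+o(1))\mathcal E^{-1}(E)$, uniformly in $\varepsilon\in[0,1]$. In particular,*

$$
V_*(E)\sim\Big(\frac{3\eta}4\Big)^{1/4}\sqrt E\qquad(\varepsilon=0,\ \rho=0),
$$

$$
V_*(E)\sim\frac{E}{2\varepsilon\log(1/\eta)}\sqrt{\frac{3\eta}{1+\rho}}\qquad(\varepsilon>0\text{ fixed}).
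$$

*Moreover, for $\gamma$ and $\eta$ as in Theorem III.1 and every $a>0$,*

$$
J_0((1+\gamma)a)-2\gamma v_0\le\sup_{\text{all gaits}}\mathcal J_T\le J_0((1-\gamma)a)+2\gamma v_0,
$$

*where*

$$
J_0(a)=\Big(\frac{(2-aK\ell)_+^2}{4aK}-am^2\Big)_+ .
$$

*Proof.* The statements about $V_*$ follow from Theorem III.1, (5) and (6). For the last statement, (5) gives $J_0(a)=\sup_{V>0}(2V-a\mathcal E(V))$. The theorem covers speeds $V\ge\gamma v_0$. Lower speeds yield at most $2\gamma v_0$, and rest yields zero. ∎

### B. Sinusoids and fixed horizons

Write $F=\|g\|_\infty$ for the peak force.

**Proposition IV.2.** *Let $\eta\le1/4$.*

*(a) For dry friction, every gait satisfies*

$$
V\le C\min\big\{T\eta^{1/2}(1+\sqrt E),\ \ \eta^{1/2}(1+F),\ \ T\eta(1+F)\big\}.
$$

*(b) For dry friction, any family of gaits with $V\ge\gamma v_0$ and $E\le(1+o(1))\mathcal E(V)$ as $\eta\to0$ has $T\ge(1-o(1))T_*$.*

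*(c) For fixed $\varepsilon>0$, we have $V=O(\eta)$ if $F$ is bounded, or if both $T$ and $E$ are bounded.*

*Proof.* (a) Let $v_-=\min v$. Since $v'\le\mu\eta$, the oscillation of $v$ is at most $\mu\eta T$, so $v_-\ge V-\mu\eta T$.

Suppose $v_->0$. On $\{|u|<v_-\}$ we have $q=1$, so this set occupies at most a fraction $\eta<1/2$ of the period. As $\langle u\rangle=0$, the function $u$ must reach both $v_-$ and $-v_-$. It crosses the interval between them at least twice. Thus, also when $v_-=0$,

$$
4(V-\mu\eta T)\le T\langle q|u'|\rangle\le T\min\{\sqrt\eta\,\|u'\|,\ \eta\|u'\|_\infty\}. \tag{17}
$$

With (3), this gives the first and third bounds. The second follows from (3) and

$$
(1-\eta)\|v\|^2=\langle(1-q)v^2\rangle\le\langle\phi u\rangle=-\langle y(qu'+\chi v')\rangle\le\eta\|y\|_\infty(\|u'\|_\infty+2\mu).
$$

(b) We may assume $T\le T_*$. Then $v=(1+o(1))V$ uniformly. In the notation of §III-B, $\psi=Q=1$ and $G=v/(\kappa\delta^3)$. By (14), $D=o(\mathcal E(V))=o(V^2/\delta^2)$. Hence

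$$
\langle q|g|\rangle\le\langle qG\rangle+\sqrt{\eta D}=(1+o(1))V\delta/\kappa .
$$

Also $\|y\|_\infty+\|u\|_\infty\le C(1+T)(1+\sqrt E)\le CV/\delta^2$, so $\langle q|u'-g|\rangle=O(V\delta^2)$. The first inequality in (17) now gives $T\ge(4-o(1))\kappa/\delta$.

(c) In both cases (3) bounds $\|u\|_\infty$. At a maximum of $v$, estimate (18) of Appendix A gives $\eta=q\ge\frac12S(v)e^{-\|u\|_\infty/\varepsilon}$. Therefore $\max v=O(\eta)$. ∎

A sinusoidal force of cost at most $E$ has $F\le\sqrt{2E}$, so this completes the table in §I. The period bound in (b) is sharp when $KV^2\ge m^2$, since the construction then has period $T_*$.

The case study of [1] fixes $T=2\pi$. That choice admits only integer multiples of the natural frequency, and so excludes the slow gaits found here.

### C. Strong anisotropy

The center of mass decelerates whenever both segments move forward. Hence $V\le\|u\|_\infty\le C(1+F)$ for every $\Delta$, and sinusoids of bounded cost have bounded speed. General gaits do not.

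**Proposition IV.3.** *Fix $E>0$ and $\varepsilon\in[0,1]$. Put $p=1-\eta=2\Delta/(1+\Delta)$ and $\Gamma=4\zeta^2+2\sqrt{1+\rho}-2$. As $\Delta\to0$,*

$$
\Big(\frac1{\sqrt2}-o(1)\Big)\sqrt{\frac E{\Gamma p}}\le V_*(E)\le(1+o(1))\sqrt{\frac E{\Gamma p}} .
$$

*Proof. Upper bound.* Since $\|u\|^2\le\|y\|\,\|u'\|$,

$$
\langle(g-\mu\chi)^2+\rho y^2\rangle=\|u'\|^2+(4\zeta^2-2)\|u\|^2+(1+\rho)\|y\|^2\ge\Gamma\|u\|^2 .
$$

Equality holds when $y$ is a sinusoid of frequency $\Omega=(1+\rho)^{1/4}$. Also $\|\chi\|^2\le\langle1-q\rangle=p$, so $\sqrt\Gamma\|u\|\le\sqrt E+\mu\sqrt p$.

Let $b=2\varepsilon\log(1/p)$. Where $v>|u|+b$ we have $1-q\le2p^2$. By (2),

$$
p\|v\|^2=\langle(1-q)v^2\rangle\le(\|u\|+b\sqrt p)^2+2p^2\|v\|^2 .
$$

The upper bound follows.

*Lower bound.* Fix $\tau>0$ and set $\hat v=(1+\tau)^{-1}\sqrt{E/(2\Gamma p)}$. Prescribe $y=\sqrt2(\hat v+b)\Omega^{-1}\sin\Omega t$ for $n$ cycles. Switch it on and off smoothly over one additional unit of time at each end, and rest otherwise. Choose $T$ so that the $n$ cycles fill a fraction $2p(1+\tau)$ of the period.

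As in §III-C, this shape defines a gait. Its cost is $E(1+O(1/n))/(1+\tau)+o(1)$, which is at most $E$ for large fixed $n$ and small $p$.

We have $|u|\ge\hat v+b$ for at least a fraction $p(1+\tau)$ of the time. If $v<\hat v$ throughout, then $1-q\ge1-p^2$ at those times, contradicting $\langle1-q\rangle=p$. So $v$ reaches $\hat v$. Since $v'\ge-\mu p$, its oscillation is at most $\mu pT=O(n)$. Thus $V\ge\hat v-O(n)-x_0=(1-o(1))\hat v$. Let $\tau\to0$. ∎

## V. Conclusion

We found the asymptotic trade-off between speed, effort and strain for the crawler of [1] under weak anisotropy. The lower bound covers every periodic force, and an explicit gait matches its leading constant. Under dry friction and a fixed budget, the top speed scales as $\eta^{1/4}$ and requires a period of order at least $\eta^{-1/4}$.

The results are asymptotic, and we do not estimate $\eta_0$. As in the OPC problem of [1], force and strain have no pointwise limits, and stability of the gait is not required. Proposition IV.2 shows that large peak forces are unavoidable near the optimum. The sharp constant under strong anisotropy remains open.

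## Appendix

### A. Proof of Lemma III.2

*Parts 1–3.* Read $v/\varepsilon=\infty$ if $\varepsilon=0$. We have $v_1\ge\delta^2/(2\Lambda^2)$ and

$$
\tfrac13\min\{1,v/\varepsilon\}\le Q\le\min\{1,v/(2\varepsilon)\}.
$$

Hence $Q\ge\delta^2/(6\Lambda^2)$, which gives the bound on $j$. For small $\eta$ it also gives $\log(Q/(\eta\Lambda))\ge\Lambda/3$. Therefore

$$
v+\ell/3\le U\le v+\ell,\qquad \frac1{3Q}\le\frac Uv\le\frac\Lambda Q .
$$

The bounds on $U/A$ follow from $(U/A)^2=\kappa^{-2}(U/v)\sqrt{\eta Q}$. Furthermore,

$$
A^2\ge\frac{\kappa^2v_1(v_1+\ell/3)}{\delta^2}\ge\frac{\kappa^2v_0(v_0+\ell)}{\Lambda^2\delta^2}\ge\frac{3\kappa^2}{4\Lambda^2}.
$$

Since $0\le vQ_v/Q\le1$, we have $0\le vU_v\le v+\varepsilon\le U$. Logarithmic differentiation gives $0\le vA_v/A\le1$.

The function $Q^{-1/2}\log(Q/(\eta\Lambda))$ decreases in $Q$ wherever the logarithm exceeds $2$. Thus $U/\sqrt Q\ge v+\varepsilon(\Lambda-\log\Lambda)$. This proves part 3, because $\frac23(1+\rho)A^2=KUv/\sqrt Q$.

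*Part 4.* For dry friction, $q=1$ when $|u|<v$, and $q=0$ when $|u|>v$. For $|u|\ge v$ we have $|\theta|=1$ and $|\chi-\theta|=q$. So $r\le6q$, and all claims follow.

For $\varepsilon>0$, put $k=(|u|-v)/\varepsilon$. The identity

$$
\frac qQ=\frac{1+\cosh(v/\varepsilon)}{\cosh(v/\varepsilon)+\cosh(u/\varepsilon)}
$$

gives, for every $v>0$,

$$
\tfrac12Q\min\{1,e^{-k}\}\le q\le Q\min\{1,4e^{-k}\}. \tag{18}
$$

If $|u|<U$, then $q\ge\eta\Lambda/2$ and $r\le6$, which suffices. If $|u|\ge U$, then $U\ge\varepsilon$ implies

$$
(|u|/U)e^{-k}\le e^{-(U-v)/\varepsilon}=\eta\Lambda/Q\le\eta^{1/3}.
$$

In particular $q|u|\le4\eta\Lambda U$. Both $\theta$ and $\chi$ have the sign of $u$, and

$$
1-|\theta|=\frac1v\int_{|u|}^\infty q(v,\xi)\,d\xi\le2e^{-k},\qquad 1-|\chi|\le1-S(|u|-v)\le2e^{-k}.
$$

Thus $r\le C\eta^{1/3}\le C/\Lambda$. ∎

### B. Proof of (12)

We show that $B=\psi g_*$ varies slowly in mean square. Put $R=A+c\le C\Lambda A$ and

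$$
X=\langle\psi R^2|\theta'|\rangle+\langle\sqrt\psi\,R^2|v'|/v\rangle,\qquad Y=\langle\psi R|u|\mathbf 1_{\{|y|\le R\}}\rangle .
$$

By (2), (7) and Lemma III.2,

$$
\langle\sqrt\psi\,R^2|v'|/v\rangle\le C\Lambda^2\langle\sqrt\psi\,Uj\rangle=o(N^2).
$$

Using also $q^2\le qQ$,

$$
\langle\psi R^2q|u'|/v\rangle\le C\Lambda^2\|u'\|\big\langle\psi A^4qQ/v^2\big\rangle^{1/2}\le C\Lambda^2N\langle\psi U^2\rangle^{1/2}\le C\Lambda^3\delta^{1/2}N^2 .
$$

Hence (8) gives $X=o(N^2)$.

Averaging the time derivative of $\psi R\theta[y]_R$ gives $\langle\psi R\theta u\mathbf 1_{\{|y|\le R\}}\rangle\le CX$. Since $r\le C$, we have $\theta u\ge|u|-CU$. Therefore

$$
Y\le CX+C\langle\psi RU\rangle=o(N^2).
$$

Now $|B|\le C\psi R$. Since $|z|\le A$ implies $|y|\le R$,

$$
|B'|\le C\big(|u|\mathbf 1_{\{|y|\le R\}}+|\theta'|+R|v'|/v\big)
$$

wherever $\psi>0$. It follows that $\langle|BB'|\rangle\le C(X+Y)=o(N^2)$.

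For real $s,t$ we have $(s-t)^2\le2\big|s|s|-t|t|\big|$. Consequently,

$$
\|B(\cdot+s)-B\|^2\le4\langle|BB'|\rangle=o(N^2)\qquad(0\le s\le1).
$$

With $\bar B(t)=\int_0^1B(t+s)\,ds$, integration by parts gives

$$
\langle Bw'\rangle=\langle(B-\bar B)w'\rangle-\langle(B(\cdot+1)-B)w\rangle .
$$

By (3), $\|w\|+\|w'\|\le CN$, so both terms are $o(N^2)$. ∎
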